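\documentclass[12pt]{article}
\usepackage[left=3cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,makecell}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\proj}{proj}

\title{A Short Proof of the Primal and Dual Complexity Bounds for Decentralized Stochastic Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the communication and oracle bounds of Dvinskikh and Gasnikov for decentralized convex optimization. It covers primal and dual oracles, deterministic and stochastic, for smooth and non-smooth objectives, and it holds with high probability. All cases follow from two telescoping inequalities, one concentration lemma and one gossip polynomial. For the dual oracle the result is stronger than the original one: the number of calls per node does not depend on the network.
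\end{abstract}

\section{Introduction}

This paper is about the convex problem
\begin{equation}\label{P}
\min_{x\in Q\subseteq\R^n} f(x):=\frac1m\sum_{k=1}^m f_k(x),
\end{equation}
where $f_k$ is held by node $k$ of a connected network. The node can sample a noisy subgradient of $f_k$ (primal oracle) or a noisy gradient of its conjugate (dual oracle). In one communication round it exchanges a vector with its neighbors. Dvinskikh and Gasnikov \cite[Tables 3--6]{DG} bounded the number of rounds and the number of oracle calls per node in twelve settings. Their round counts match the lower bounds of \cite{AS,S17,S18} up to logarithmic factors.

For detailed proofs, \cite{DG} refers to the preprint \cite{GDG} of about ninety pages. These and the later proofs known to us use different tools for different settings; see the survey \cite{survey}.

For smooth problems with a primal oracle, \cite{DG,GDG} use a penalty and an accelerated method with inexact proximal steps. The route singled out in \cite{survey} as the simplest treats approximate averaging as an inexact oracle, which requires controlling the consensus error along the trajectory \cite{Rog}. Other analyses of the smooth case are given in \cite{KSR,KAK,SY}. Non-smooth problems are handled by gradient sliding \cite{Lan} with restarts, or by primal-dual methods with inner subgradient loops \cite{LLZ,S18}. The stochastic dual oracle needs a further method, with a recurrence argument to bound its iterates \cite{DGGDU}. When the objective is also smooth, \cite{DG} turns to gradient-norm minimization by recursive regularization \cite{Foster}.

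\subsection{Contribution}

We prove all twelve bounds (Theorem~\ref{main}) without quoting any convergence theorem. We take for granted only textbook convex analysis and the inequalities of Markov and Ville. Three observations keep the proof short.
\begin{itemize}
\item \emph{One estimate covers all dual cases and all smooth primal cases.} We center the duality gap at the optimal multiplier. The estimate then depends only on the distance to that multiplier, so ordinary restarts work and gradient-norm minimization is not needed.
\item \emph{The smooth primal case needs no analysis of inexactness.} Composing the objective with the gossip matrix gives an unconstrained problem with the same constants, whose gradient the network evaluates with no consensus error.
\item \emph{The non-smooth primal case follows from the same two inequalities}, applied to quadratic lower models of the objective. It needs neither a sliding theorem nor restarts.
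\end{itemize}

Most ingredients are borrowed. Lemma~\ref{leader} is the be-the-leader inequality \cite{KV}, and Lemma~\ref{optim} is the quadratic case of the optimistic regret bound \cite{RS}. Obtaining acceleration by playing such bounds against each other is the idea of Wang and Abernethy \cite{WA}, and Algorithm~\ref{A1} is a form of the optimistic averaging scheme of \cite{Cut,Jou}. Algorithm~\ref{A2} is a dual-averaging \cite{Nes} relative of the methods in \cite{LLZ,S18}. Polynomial gossip was used for \eqref{P} in \cite{S17}. A function similar to \eqref{G} is the Lyapunov function for NEAR-DGD in \cite{IW}. Absorbing a martingale into the quantity being estimated is familiar from \cite{DGGDU,Har,Liu}. Our contribution is the way these pieces are combined.

\subsection{Paper organization}

Section~\ref{S2} contains the lemmas and the accelerated method. Sections~\ref{S3} and~\ref{S4} treat problems with an affine constraint, using a primal and a dual oracle respectively. Section~\ref{S5} puts \eqref{P} in this form. Section~\ref{S6} collects the bounds, and Section~\ref{S7} comments on them.

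\section{Stochastic convex optimization}\label{S2}

Let $E$ be a Euclidean space and $\Pi$ the orthogonal projector onto a subspace $Y$. Let $B$ be a symmetric operator with $\frac34\Pi\preceq B\preceq\Pi$, and put $|v|^2=\la Bv,v\ra$. Then $B$ maps into $Y$, and
\[
\|Bv\|\le|v|\le\|v\|,\qquad \|\Pi v\|^2\le\tfrac43|v|^2 .
\]
We write $a\lesssim b$ or $a=O(b)$ when $a$ is at most an absolute constant times $b$. For a sequence $v_1,v_2,\dots$ of vectors or functions, a bar denotes the weighted average
\[
\bar v_t=\frac1{A_t}\sum_{i=1}^t i\,v_i,\qquad A_t=\frac{t(t+1)}2 .
\]

\begin{lemma}\label{leader}
Let $\ell_1,\ell_2,\dots$ be closed $\gamma$-strongly convex functions with a common nonempty domain, and let $x_t=\argmin\bar\ell_t$. Then, for every $s$,
\[
\sum_{t=1}^s t\,\ell_t(x_t)+\frac\gamma8\sum_{t=2}^s t^2\|x_t-x_{t-1}\|^2\le A_s\min\bar\ell_s .
\]
\end{lemma}
\begin{proof}
For $s=1$ this is an equality. For $t\ge2$ we have $A_{t-1}\ge t^2/4$ and
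\[
A_t\min\bar\ell_t=t\ell_t(x_t)+A_{t-1}\bar\ell_{t-1}(x_t)
\ge t\ell_t(x_t)+A_{t-1}\Big(\min\bar\ell_{t-1}+\frac\gamma2\|x_t-x_{t-1}\|^2\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{optim}
Let $\eta>0$ and let $y^0,z_t,p_t\in E$ be arbitrary. Put $S_t=\sum_{i=1}^t iz_i$ and $y_t=y^0-\eta B(S_{t-1}+tp_t)$. Then, for every $s$,
\[
\sum_{t=1}^s t\la y_t-y^0,z_t\ra\le-\frac\eta2|S_s|^2+\frac\eta2\sum_{t=1}^s t^2|z_t-p_t|^2 .
\]
\end{lemma}
\begin{proof}
Sum over $t$ the identity
\[
2t\la B(S_{t-1}+tp_t),z_t\ra=|S_t|^2-|S_{t-1}|^2+t^2|p_t|^2-t^2|z_t-p_t|^2.\qedhere
\]
\end{proof}

We call an adapted sequence $\xi_t\in E$ a \emph{$\sigma$-noise} if, conditionally on the past, $\E\xi_t=0$ and $\E\exp(\|\xi_t\|^2/\sigma^2)\le e$. For $\sigma=0$ this means $\xi_t=0$. Throughout, $\beta\in(0,1)$ and $\Lambda=\ln(9/\beta)$. The next lemma is standard \cite{Pin,LNS}; we include its proof for completeness.

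\begin{lemma}\label{noise}
Let $\xi_1,\dots,\xi_N$ be a $\sigma$-noise, let $a_t$ and $\theta>0$ be constants, and let $w_t\in E$ be predictable. Put $v^2=\sigma^2\sum a_t^2$.

(a) $\E\exp\big(\|\sum a_t\xi_t\|^2/(8v^2)\big)\le e$. Thus averaging a batch of $b$ samples replaces $\sigma^2$ by $8\sigma^2/b$.

(b) With probability at least $1-\beta$, we have $\|\sum a_t\xi_t\|^2\le8\Lambda v^2$, $\sum a_t^2\|\xi_t\|^2\le\Lambda v^2$, and
\[
\sum_{t\le s}\la w_t,\xi_t\ra\le\theta\sum_{t\le s}\|w_t\|^2+\frac{\Lambda\sigma^2}\theta\qquad\text{for all }s\le N.
\]
\end{lemma}
\begin{proof}
Let $\phi(u)=e^u-u$. For $\lambda\ge0$, conditionally on the past,
\begin{equation}\label{phi}
\E\,\phi(\lambda\|\xi_t\|)\le e^{\lambda^2\sigma^2}.
\end{equation}
This follows from Jensen's inequality, using $\phi(u)\le e^{u^2}$ if $\lambda\sigma\le1$, and $2\lambda\|\xi_t\|\le\lambda^2\sigma^2+\|\xi_t\|^2/\sigma^2$ otherwise.

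The function $h(x)=\cosh\|x\|$ satisfies $\nabla^2h\preceq hI$ and $h(x+w)\le h(x)e^{\|w\|}$. Taylor's formula therefore gives $h(x+w)\le\la\nabla h(x),w\ra+h(x)\phi(\|w\|)$. By \eqref{phi} and induction, $\E h(\lambda\sum a_t\xi_t)\le e^{\lambda^2v^2}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1/(4v^2))$ gives (a), with $\sqrt2$ in place of $e$.

By (a), Jensen and Markov, each of the first two bounds in (b) fails with probability at most $e^{1-\Lambda}$. Since $\phi(u)\le\phi(u')$ for $|u|\le u'$, \eqref{phi} shows that $\exp\sum_{t\le s}(\lambda\la w_t,\xi_t\ra-\lambda^2\sigma^2\|w_t\|^2)$ is a supermartingale. By Ville's inequality with $\lambda=\theta/\sigma^2$, the third bound fails with probability at most $e^{-\Lambda}$.
\end{proof}

Now let $\Phi:E\to\R\cup\{+\infty\}$ be proper, closed and $\nu$-strongly convex, and let $H=\Phi^*$ be its conjugate. The gradient $\nabla H(y)=\argmin(\Phi-\la y,\cdot\ra)$ is $(1/\nu)$-Lipschitz. Suppose that an oracle returns it up to a $\sigma$-noise. Let $y^*$ minimize $H$ over $Y$, and let $y^0\in Y$ satisfy $\|y^0-y^*\|\le r$. We measure progress by the centered gap
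\begin{equation}\label{gap}
\Gamma(x,y):=\Phi(x)-\la y^*,x\ra+H(y)\ \ge\ H(y)-H(y^*)\ \ge\ 0\qquad(y\in Y).
\end{equation}

\begin{algorithm}[h]
\caption{Accelerated method}\label{A1}
\begin{algorithmic}[1]
\Require $y^0\in Y$, parameters $\rho,\tau>0$
\State $N=\lceil5\sqrt{\rho/\nu}\,\rceil$, \ $\eta=\rho/A_N$, \ $b=1+\lfloor\Lambda\sigma^2/(N\tau^2)\rfloor$, \ $z_0=S_0=0$
\For{$t=1,\dots,N$}
\State $y_t=y^0-\eta B(S_{t-1}+tz_{t-1})$
\State $z_t=$ the mean of $b$ oracle answers at $\bar y_t$; \quad $S_t=S_{t-1}+tz_t$
\EndFor
\Ensure $\bar y=\bar y_N$, \ $\bar z=\bar z_N$
\end{algorithmic}
\end{algorithm}

One run of Algorithm~\ref{A1} makes at most $N+\Lambda\sigma^2/\tau^2$ oracle calls, in $N$ batches. For the analysis put $x_t=\nabla H(\bar y_t)$ and $\bar x=\bar x_N$.

\begin{proposition}\label{acc}
There is an absolute constant $C\ge1$ with the following properties.

(i) With probability at least $1-\beta$,
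\begin{equation}\label{est}
\Gamma(\bar x,\bar y)+\rho\|\Pi\bar z\|^2+\rho\|\bar z-\bar x\|^2\le C\Big(\frac{r^2}\rho+\rho\tau^2\Big).
\end{equation}

(ii) Let $H$ be $\alpha$-strongly convex and take $\rho=4C/\alpha$. Make $K=1+\lceil\log_2(1+r^2/(\rho\tau)^2)\rceil$ runs, each new run starting from the previous $\bar y$. With probability at least $1-K\beta$, the left side of \eqref{est} for the last run is at most $3C\rho\tau^2$.
\end{proposition}
\begin{proof}
(i) Put $\xi_t=z_t-x_t$ and $w_t=t(y^*-y_t)$. Apply Lemma~\ref{leader} to $\ell_t=\Phi-\la y_t,\cdot\ra$, for which $\argmin\bar\ell_t=x_t$ and $\min\bar\ell_t=-H(\bar y_t)$. By convexity of $\Phi$,
\begin{multline*}
A_s\Gamma(\bar x_s,\bar y_s)+\frac\nu8\sum_{t=2}^st^2\|x_t-x_{t-1}\|^2\le\sum_{t\le s}t\la y_t-y^*,x_t\ra\\
=\sum_{t\le s}t\la y_t-y^0,z_t\ra+\la y^0-y^*,S_s\ra+\sum_{t\le s}\la w_t,\xi_t\ra .
\end{multline*}
The middle term in the last line is at most $r\|\Pi S_s\|\le\frac\eta4|S_s|^2+2r^2/\eta$. Bound the first term by Lemma~\ref{optim} with $p_t=z_{t-1}$, and use
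\[
|z_t-z_{t-1}|^2\le3\|x_t-x_{t-1}\|^2+3\|\xi_t\|^2+3\|\xi_{t-1}\|^2 .
\]
This holds for $t=1$ too, with $\xi_0=0$ and $x_0=\nabla H(y^*)$, because $x_0\perp Y$. Since $\eta\le\nu/12$, the terms $\|x_t-x_{t-1}\|^2$ with $t\ge2$ are absorbed by the left side. The one with $t=1$ contributes at most $\frac32\eta r^2/\nu^2\le r^2/\eta$. Hence
\begin{equation}\label{V}
V_s:=A_s\Gamma(\bar x_s,\bar y_s)+\frac\eta4|S_s|^2\le\frac{3r^2}\eta+8\eta\sum_{t\le N}t^2\|\xi_t\|^2+\sum_{t\le s}\la w_t,\xi_t\ra .
\end{equation}

Let $V=\max_{s\le N}V_s$. By \eqref{gap}, $|S_s|^2\le4V/\eta$ for all $s$. We have $y_1=y^0$, and $tz_{t-1}=\frac t{t-1}(S_{t-1}-S_{t-2})$ for $t\ge2$. So $\|y_t-y^0\|\le5\eta\max_s|S_s|$, and
\[
\sum_{t\le N}\|w_t\|^2\le N^3(2r^2+200\eta V).
\]
By Lemma~\ref{noise}(a), $\xi_t$ is a $\sigma'$-noise with $\Lambda\sigma'^2\le8N\tau^2$. Apply Lemma~\ref{noise}(b) with $a_t=t$ and $\theta=1/(400\eta N^3)$. Its first bound gives $\|\bar z-\bar x\|\lesssim\tau$. The other two turn \eqref{V} into
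\[
V\le\tfrac12V+O\big(r^2/\eta+\eta N^4\tau^2\big).
\]
Thus $V_N\lesssim r^2/\eta+\eta N^4\tau^2$. Dividing by $A_N$ gives \eqref{est}, since $S_N=A_N\bar z$ and $\eta A_N=\rho$.

(ii) A run does not use $r$, so (i) applies to each run conditionally on the past, with $r$ the actual initial distance. By \eqref{gap} and \eqref{est},
\[
\|\bar y-y^*\|^2\le\frac2\alpha\,\Gamma(\bar x,\bar y)\le\frac12\big(\|y^0-y^*\|^2+\rho^2\tau^2\big).
\]
After $K-1$ runs the squared distance to $y^*$ is at most $2\rho^2\tau^2$. Apply (i) once more.
\end{proof}

\section{Primal methods for problems with affine constraints}\label{S3}

In this section and the next we study
\begin{equation}\label{aff}
F^*=\min\{F(x):\ x\in X,\ \Pi x=0\}.
\end{equation}
Here $X\subseteq E$ is closed and convex, with $(I-\Pi)X\subseteq X$. The function $F$ is continuous and $\mu$-strongly convex on $X$, with $\mu>0$, and $\nabla F$ denotes a fixed choice of its subgradients. The solution is $x^*$, and $x^0$ is a feasible point with $\|x^0-x^*\|\le R$. The constant $M$ will be a Lipschitz bound, and the accuracy satisfies $0<\e\le M^2/\mu$.

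The methods cannot apply $\Pi$. They can apply a symmetric operator $P$ such that
\begin{equation}\label{mix}
Pv=v\quad(v\perp Y),\qquad\|Pv\|\le\tfrac12\|v\|\quad(v\in Y).
\end{equation}
Then $B=I-P^2$ is admissible in Section~\ref{S2}. Each method computes a point $z$ and returns $\hat x=\proj_X(Pz)$. We say that it \emph{solves} \eqref{aff} if
\begin{equation}\label{goal}
F(\hat x)-F^*\le\e,\qquad\|\Pi z\|\le\e/M .
\end{equation}
It is enough to prove \eqref{goal} up to absolute constants and then rescale $\e$.

We need two simple facts. First, projection is nonexpansive, so
\begin{equation}\label{round}
\|\hat x-x\|\le\|Pz-x\|\le\|z-x\|+\tfrac32\|\Pi z\|\qquad(x\in X).
\end{equation}
Second, if $F$ is $M$-Lipschitz on $U=\{x\in X:\|x-x^*\|\le\sqrt{\e/\mu}\}$, then
\begin{equation}\label{pen}
F(x)+M\|\Pi x\|\ge F^*\qquad(x\in X).
\end{equation}
For $x\in U$ this holds because $x-\Pi x$ is feasible and lies in $U$. So $x^*$ is a local, and therefore global, minimizer of the convex left side.

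In the rest of this section the oracle returns $\nabla F$ up to a $\sigma$-noise. We begin with smooth $F$.

\begin{proposition}\label{smooth}
Let $X=E$, let $F$ be $L$-smooth, and let $\|\nabla F(x^*)\|\le M$. For some $K\lesssim\ln(2+\mu R^2/\e)$, problem \eqref{aff} can be solved with probability at least $1-K\beta$ using
\[
O\Big(K\sqrt{\tfrac L\mu}\,\ln\big(2+\tfrac{M^2}{\mu\e}\big)\Big)\ \text{products with $P$ and }\
O\Big(K\Big(\sqrt{\tfrac L\mu}+\tfrac{\Lambda\sigma^2}{\mu\e}\Big)\Big)\ \text{oracle calls.}
\]
\end{proposition}
\begin{proof}
Put $\delta=\sqrt{\mu\e}/M$, $d=1+\lceil\log_2(1/\delta)\rceil$, $T=P^d$, and
\begin{equation}\label{G}
H(u)=F(Tu)-\frac\mu2\|Tu\|^2+\frac\mu2\|u\|^2 .
\end{equation}
The function $F-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth, and $\|T\|\le1$. Hence $H$ is $\mu$-strongly convex and $L$-smooth. Also $F(Tu)\le H(u)$ and $H(x^*)=F^*$. The gradient
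\[
\nabla H(u)=T\big(\nabla F(Tu)-\mu Tu\big)+\mu u
\]
is available up to a $\sigma$-noise, at the cost of $2d$ products with $P$ per batch. Since $\nabla F(x^*)\in Y$, we have $\|\nabla H(x^*)\|=\|T\nabla F(x^*)\|\le\delta M$. So the minimizer $u^*$ of $H$ on $E$ satisfies $\|u^*-x^*\|\le\delta M/\mu=\sqrt{\e/\mu}$.

Apply Proposition~\ref{acc}(ii) to $H$ on the whole space, that is, with $E$ and $I$ in the roles of $Y$ and $B$. Take $\Phi=H^*$, $\nu=1/L$, $\alpha=\mu$, $\tau^2=\mu\e$, $y^0=x^0$ and $r=R+\sqrt{\e/\mu}$. Within the stated cost we get a point $u$ with $H(u)-H(u^*)\lesssim\e$, and therefore $\|u-x^*\|\lesssim\sqrt{\e/\mu}$. For $z=P^{d-1}u$ we have $\hat x=Tu$, and
\[
F(\hat x)-F^*\le H(u)-H(x^*)\lesssim\e,\qquad\|\Pi z\|\le\delta\|u-x^*\|\lesssim\e/M.\qedhere
\]
\end{proof}

For non-smooth $F$ we use Algorithm~\ref{A2}. All minima in it are over $X$. Each is a Euclidean projection, because every Hessian involved is a multiple of $I$. The constants $F(u_{j-1})$ do not affect the iterates and need not be known.

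\begin{algorithm}[h]
\caption{Method with local subgradient steps}\label{A2}
\begin{algorithmic}[1]
\Require $x^0$, $M$, $\mu$, $\e$
\State $\rho=M^2/\e$, \ $N=\lceil5\sqrt{\rho/\mu}\,\rceil$, \ $\eta=\rho/A_N$, \ $J=\lceil(M^2+\Lambda\sigma^2)/(\mu\e N)\rceil$
\State $\Theta_0=\frac\mu4\|\cdot-x^0\|^2$, \ $S_0=0$
\For{$t=1,\dots,N$}
\State $p_t=\argmin\Theta_{t-1}$, \quad $y_t=-\eta B(S_{t-1}+tp_t)$
\State $q=\Theta_{t-1}-t\la y_t,\cdot\ra$, \quad $u_0=\argmin q$
\For{$j=1,\dots,J$}
\State $g_j=$ the oracle answer at $u_{j-1}$
\State $h_j=F(u_{j-1})+\la g_j,\cdot-u_{j-1}\ra+\frac\mu4\|\cdot-u_{j-1}\|^2$, \quad $u_j=\argmin(q+t\bar h_j)$
\EndFor
\State $\Theta_t=q+t\bar h_J$, \quad $z_t=\bar u_J$, \quad $S_t=S_{t-1}+tz_t$
\EndFor
\Ensure $z=\bar z_N$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{nonsmooth}
Let $\|\nabla F\|\le M$ on $X$. With probability at least $1-\beta$, Algorithm~\ref{A2} solves \eqref{aff} up to absolute constants. It uses $O(M/\sqrt{\mu\e})$ products with $P$ and $O((M^2+\Lambda\sigma^2)/(\mu\e))$ oracle calls.
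\end{proposition}
\begin{proof}
The two costs are $2N$ and $NJ$, which are as stated because $\e\le M^2/\mu$. For the accuracy, we bound $\min\Theta_N$ from below and $\Theta_N(x^*)$ from above.

\emph{Lower bound.} Fix $t$. Both $\Theta_{t-1}$ and $q$ are strongly convex with modulus $\frac\mu2(1+A_{t-1})\ge\gamma:=\mu t^2/8$. Put $d_j=\|u_j-u_{j-1}\|$ and $G_j=M+\|g_j\|$, so that $h_j(u_j)\ge F(u_j)-G_jd_j$. Lemma~\ref{leader} for $\ell_j=q+th_j$ gives
\[
A_J\min\Theta_t\ge\sum_{j=1}^Jj\,(q+tF)(u_j)-tG_1d_1-\sum_{j=2}^J\Big(tG_j\,jd_j-\frac\gamma8(jd_j)^2\Big).
\]
Each term of the last sum is at most $2t^2G_j^2/\gamma=16G_j^2/\mu$. The same bound holds for $tG_1d_1$, because
\[
\tfrac\gamma2d_1^2\le q(u_1)-q(u_0)\le t\big(h_1(u_0)-h_1(u_1)\big)\le tG_1d_1 .
\]
Now use the convexity of $q+tF$ and the inequality $\Theta_{t-1}(z_t)\ge\min\Theta_{t-1}+\frac\gamma2\|z_t-p_t\|^2$:
\[
\min\Theta_t\ge\min\Theta_{t-1}+tF(z_t)-t\la y_t,z_t\ra+\frac{\mu t^2}{16}\|z_t-p_t\|^2-\frac{16}{\mu A_J}\sum_jG_j^2 .
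\]
Sum over $t$, adding the index $t$ to the inner quantities. Since $\eta\le\mu/8$, Lemma~\ref{optim} with $y^0=0$ yields
\begin{equation}\label{low}
\min\Theta_N\ge A_N\Big(F(z)+\frac\rho2|z|^2\Big)-\frac{16}{\mu A_J}\sum_{t,j}G_{tj}^2 .
\end{equation}

\emph{Upper bound.} Put $\xi_{tj}=g_{tj}-\nabla F(u_{t,j-1})$, $v_{tj}=x^*-u_{t,j-1}$ and $c_{tj}=tj/A_J\le2N/J$. Strong convexity gives $h_{tj}(x^*)\le F^*+\la\xi_{tj},v_{tj}\ra-\frac\mu4\|v_{tj}\|^2$, and also $\|x^0-x^*\|\le2M/\mu$. As $\la y_t,x^*\ra=0$,
\[
\Theta_N(x^*)\le\frac{M^2}\mu+A_NF^*+\sum_{t,j}c_{tj}\Big(\la\xi_{tj},v_{tj}\ra-\frac\mu4\|v_{tj}\|^2\Big).
\]
Apply Lemma~\ref{noise}(b) to the $NJ$ noise vectors, with $a_{tj}=1$, $w_{tj}=c_{tj}v_{tj}$ and $\theta=\mu J/(8N)$. Since $\theta c_{tj}\le\mu/4$, the last sum is at most $8N\Lambda\sigma^2/(\mu J)$. Since $G_{tj}\le2M+\|\xi_{tj}\|$, we also get $\sum G_{tj}^2\lesssim NJ(M^2+\Lambda\sigma^2)$.

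Comparing with \eqref{low} and dividing by $A_N$, we obtain
\[
F(z)-F^*+\frac{M^2}{2\e}|z|^2\lesssim\frac{M^2}{\mu N^2}+\frac{M^2+\Lambda\sigma^2}{\mu NJ}\lesssim\e .
\]
By \eqref{pen}, the number $\zeta=M\|\Pi z\|/\e$ satisfies $\frac38\zeta^2-\zeta\lesssim1$, so $\zeta\lesssim1$. Finally, \eqref{round} with $x=z$ gives $F(\hat x)\le F(z)+\frac32\zeta\e\le F^*+O(\e)$.
\end{proof}

\section{Dual methods for problems with affine constraints}\label{S4}

Let $\Phi$ equal $F$ on $X$ and $+\infty$ elsewhere, and let $H=\Phi^*$. Up to sign, the dual of \eqref{aff} is $\min_{y\in Y}H(y)$. For $y\in Y$ we have $H(y)\ge\la y,x^*\ra-F^*=-F^*$, so the duality gap $F(\hat x)+H(y)$ bounds $F(\hat x)-F^*$. In this section the oracle returns $\nabla H$ up to a $\sigma$-noise.

\begin{proposition}\label{dual}
Let $F$ be $M$-Lipschitz on $U$. One can solve \eqref{aff}, and find $\bar y\in Y$ with $F(\hat x)+H(\bar y)\le\e$, at the following cost.

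(i) In general, $O(M/\sqrt{\mu\e})$ products with $P$ and $O(M/\sqrt{\mu\e}+\Lambda\sigma^2M^2/\e^2)$ oracle calls suffice with probability at least $1-\beta$.

(ii) If $X=E$ and $F$ is $L$-smooth, then $O(K\sqrt{L/\mu})$ products and $O(K(\sqrt{L/\mu}+\Lambda\sigma^2M^2/\e^2))$ calls suffice with probability at least $1-K\beta$, where $K\lesssim\ln(2+M^2/(L\e))$.
\end{proposition}
\begin{proof}
By \eqref{pen}, $x^*$ minimizes $\Phi+M\|\Pi\cdot\|$. The subdifferential sum rule gives $y^*\in\partial\Phi(x^*)\cap Y$ with $\|y^*\|\le M$. Then $H(y^*)=-F^*$, so $y^*$ minimizes $H$ over $Y$.

Let $\e'=c\e$ with a small absolute constant $c\le1$. Use Algorithm~\ref{A1} with $\nu=\mu$, $y^0=0$, $r=M$, $\tau=\e'/M$, and take $z=\bar z$. For (i), apply Proposition~\ref{acc}(i) with $\rho=M^2/\e'$. For (ii) we may assume $L\le M^2/\e$, since otherwise (i) gives a better bound. Apply Proposition~\ref{acc}(ii) with $\alpha=1/L$; here $\rho\tau^2=4CL\tau^2\lesssim\e'$. In both cases the cost is as stated, and
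\[
\Gamma(\bar x,\bar y)\lesssim\e',\qquad\|\Pi z\|+\|z-\bar x\|\lesssim\e'/M .
\]
Hence $F(\bar x)+H(\bar y)=\Gamma(\bar x,\bar y)+\la y^*,\Pi\bar x\ra\lesssim\e'$.

It remains to pass from $\bar x$ to $\hat x$. By strong convexity,
\[
\frac\mu2\|\bar x-x^*\|^2\le F(\bar x)-\la y^*,\bar x\ra-F^*\le\Gamma(\bar x,\bar y)\lesssim c\e .
\]
By \eqref{round}, $\|\hat x-\bar x\|\lesssim\e'/M\le c\sqrt{\e/\mu}$. So for small $c$ both $\bar x$ and $\hat x$ lie in $U$, and $F(\hat x)-F(\bar x)\lesssim\e'$. Decreasing $c$ if necessary completes the proof.
\end{proof}

\section{Decentralized optimization}\label{S5}

We return to \eqref{P}, with $Q$ closed and convex and each $f_k$ convex and continuous on $Q$. Let $W$ be the Kronecker product of the graph Laplacian with $I_n$. A product with $W$ costs one communication round. Let $\lambda_+$ and $\lambda_-$ be the largest and the smallest positive eigenvalues of $W$, and let $\chi=\lambda_+/\lambda_-$. Take
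\[
E=(\R^n)^m,\qquad\la\x,\y\ra=\frac1m\sum_kx_k^Ty_k,\qquad X=Q^m,\qquad F(\x)=\frac1m\sum_kf_k(x_k),
\]
and $Y=\operatorname{Im}W=\{\y:\sum_ky_k=0\}$. We keep $\|\cdot\|_2$ for the unnormalized Euclidean norm. The map $I-\Pi$ replaces each block by the mean of the blocks. It preserves $X$, and \eqref{aff} becomes \eqref{P}.

In this inner product $\nabla F(\x)=(\nabla f_k(x_k))_k$, and the constants $M,L,\mu,R$ pass unchanged from the $f_k$ to $F$. The function $H$ of Section~\ref{S4} is
\[
H(\y)=\frac1m\sum_k\varphi_k(y_k),\qquad\varphi_k(y)=\max_{x\in Q}\{y^Tx-f_k(x)\},
\]
and the dual objective of \cite{DG} is $H(m\sqrt W\,\cdot)$. If the oracle error at each node is a $\sigma$-noise, then so is the stacked error, by Jensen's inequality. Every step of our methods is local to the nodes, except for the products with $P$. It remains to construct $P$.

\begin{lemma}\label{gossip}
There is a polynomial $P$ in $W$, of degree $O(\sqrt\chi)$, that satisfies \eqref{mix}. Moreover, for every $\z$ the point $\hat\x=\proj_X(P\z)$ satisfies $\|\sqrt W\hat\x\|\le\sqrt{\lambda_-}\,\|\Pi\z\|$.
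\end{lemma}
\begin{proof}
Let $l$ be the least odd integer with $l\ge2\sqrt\chi$. Then $\sin(l\vartheta)/(l\sin\vartheta)=\omega(\sin^2\vartheta)$ for a polynomial $\omega$ of degree $(l-1)/2$ with $\omega(0)=1$. Put $P=\omega(W/\lambda_+)$. Every eigenvalue $\lambda=\lambda_+\sin^2\vartheta$ of $W$ satisfies
\[
\lambda\,\omega(\lambda/\lambda_+)^2=\lambda_+\sin^2(l\vartheta)/l^2\le\lambda_-/4 .
\]
This gives both \eqref{mix} and $\|\sqrt WP\z\|\le\sqrt{\lambda_-}\|\Pi\z\|$. Finally, $m\|\sqrt W\x\|^2$ is the sum of $\|x_i-x_j\|_2^2$ over the edges, and projecting each block onto $Q$ does not increase this sum.
\end{proof}

\section{Main results}\label{S6}

All nodes know the problem parameters and a point $x^0\in Q$ within distance $R$ of a solution $x^*$. As in \cite{DG}, $Q=\R^n$ in the smooth cases, and feasibility is measured using $R_{\y}=M/\sqrt{m\lambda_-}$, the bound given there for the norm of the dual solution.

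We assume $\|\nabla F\|\le M$, which holds when the subgradients of all $f_k$ are bounded by $M$. On an unbounded set such a bound has to be understood locally, as it is in \cite{DG,GDG}. For the primal oracle we require it only on $Q_R^m$, where $Q_R=\{x\in Q:\|x-x^0\|_2\le R\}$. For the dual oracle we require it only on the neighborhood $U$ of the solution.

We take $\e\le M^2/\mu$ in the strongly convex cases and $\e\le\min\{MR,LR^2\}$ in the others, with $L=\infty$ for non-smooth functions. For larger $\e$, the point $x^0$ already solves an $M$-Lipschitz problem.

\begin{theorem}\label{main}
Suppose that the oracle error at each node is a $\sigma$-noise, with $\sigma=0$ for a deterministic oracle. In each column of Tables~\ref{T1} and~\ref{T2} there is a decentralized method of the stated cost whose output $\hat\x\in Q^m$ satisfies
\[
F(\hat\x)-f(x^*)\le\e,\qquad\|\sqrt W\hat\x\|_2\le\e/R_{\y}
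\]
with probability at least $1-\beta$, and surely if $\sigma=0$. For the dual oracle, the duality gap is also at most $\e$. Except in the two non-smooth primal columns, the calls come in batches that can be run in parallel, and the number of batches is bounded by the oracle entry with $\sigma=0$.
\end{theorem}

\begin{table}[ht]
\caption{Primal oracle. Here $\Lambda=\ln(9/\beta)$, and $\widetilde O$ hides the logarithmic factors coming from Propositions~\ref{smooth} and~\ref{dual}.}\label{T1}
\centering\footnotesize
\begin{tabular}{|c|c|c|c|c|}
\hline
&\makecell{$\mu$-strongly convex,\\$L$-smooth}&$L$-smooth&$\mu$-strongly convex&convex\\
\hline
rounds
&$\widetilde O\Big(\sqrt{\frac L\mu\chi}\Big)$
&$\widetilde O\Big(\sqrt{\frac{LR^2}\e\chi}\Big)$
&$O\Big(\sqrt{\frac{M^2}{\mu\e}\chi}\Big)$
&$O\Big(\frac{MR}\e\sqrt\chi\Big)$\\
\hline
\makecell{calls\\per node}
&$\widetilde O\Big(\sqrt{\frac L\mu}+\frac{\Lambda\sigma^2}{\mu\e}\Big)$
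&$O\Big(\sqrt{\frac{LR^2}\e}+\frac{\Lambda\sigma^2R^2}{\e^2}\Big)$
&$O\Big(\frac{M^2+\Lambda\sigma^2}{\mu\e}\Big)$
&$O\Big(\frac{(M^2+\Lambda\sigma^2)R^2}{\e^2}\Big)$\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\caption{Dual oracle. Here $\sigma$ is the noise level of $\nabla\varphi_k$.}\label{T2}
\centering\small
\begin{tabular}{|c|c|c|}
\hline
&$\mu$-strongly convex, $L$-smooth&$\mu$-strongly convex\\
\hline
rounds
&$\widetilde O\Big(\sqrt{\frac L\mu\chi}\Big)$
&$O\Big(\sqrt{\frac{M^2}{\mu\e}\chi}\Big)$\\
\hline
calls per node
&$\widetilde O\Big(\sqrt{\frac L\mu}+\frac{\Lambda\sigma^2M^2}{\e^2}\Big)$
&$O\Big(\sqrt{\frac{M^2}{\mu\e}}+\frac{\Lambda\sigma^2M^2}{\e^2}\Big)$\\
\hline
\end{tabular}
\end{table}

\begin{proof}
By Lemma~\ref{gossip}, a product with $P$ costs $O(\sqrt\chi)$ rounds, and \eqref{goal} implies
\[
\|\sqrt W\hat\x\|_2=\sqrt m\,\|\sqrt W\hat\x\|\le\sqrt{m\lambda_-}\,\e/M=\e/R_{\y}.
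\]
In the non-smooth primal cases, first replace $Q$ by $Q_R$, which still contains $x^*$. The four strongly convex columns are now Propositions~\ref{smooth}, \ref{nonsmooth} and~\ref{dual}, with $\beta/K$ in place of $\beta$ where there are restarts.

For the remaining two columns, put $\mu=\e/R^2$ and add $\frac\mu2\|x-x^0\|_2^2$ to each $f_k$. Comparison with $x^*$ shows that the new solution lies in $Q_R$ and that the new optimal value is at most $f(x^*)+\e/2$. The new gradient bound on $Q_R^m$ is $M+\mu R\le2M$, and the new smoothness constant is $L+\mu\le2L$. Propositions~\ref{smooth} and~\ref{nonsmooth} therefore give accuracy $3\e/2$ for the original objective. Their costs are the stated ones, since $\mu R^2/\e=1$ makes $K=O(1)$. Rescale $\e$ to finish.

The claim about batches is a property of Algorithm~\ref{A1}.
\end{proof}

Table~\ref{T1} contains Tables 3 and 4 of \cite{DG}, where the confidence factor $\Lambda$ is suppressed. Table~\ref{T2} implies Tables 5 and 6 of \cite{DG}, where the two terms of each oracle count carry the extra factors $\sqrt\chi$ and $\chi$. As in \cite{DG}, the optimality of the round counts is a matter of the known lower bounds \cite{AS,S17,S18}, which we do not reprove.

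\section{Discussion}\label{S7}

\begin{itemize}
\item It was hypothesized in \cite[Section 6]{DG} that the term $\chi\sigma^2M^2/\e^2$ for the stochastic dual oracle is optimal among methods with an optimal number of rounds. Table~\ref{T2} shows that the factor $\chi$ can be removed. The reason is polynomial preconditioning, which was used in the same way for the deterministic dual oracle in \cite{S17}.
\item Suppose that the errors at different nodes are conditionally independent, and increase $d$ in Proposition~\ref{smooth} so that $4^d\ge m$. Then $\|T\xi\|^2\le\|(I-\Pi)\xi\|^2+\|\xi\|^2/m$. By Lemma~\ref{noise}(a) and Jensen's inequality, $T\xi$ is a $(3\sigma/\sqrt m)$-noise. So $\sigma^2$ improves to $\sigma^2/m$ in the smooth primal columns, which recovers the speedup obtained in \cite{Rog}.
\item We have not optimized the logarithms hidden in $\widetilde O$. The first column of Table~\ref{T1} has two of them in its round count, whereas \cite{KSR} needs only one for a deterministic oracle.
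\end{itemize}

\end{document}
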